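# Besov norms of stochastic expansions in an overcomplete dictionary: finiteness, small balls and tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider periodic random functions built from dilates and translates of a compactly supported function $\psi$. Scales $a$ and positions form a Poisson process with intensity proportional to $a^{-\zeta}$, where $0\le\zeta\le1$, and the coefficients are centred normal with variance proportional to a power of $a$. For $s>0$ and $1\le p,q\le\infty$, we determine when realizations belong to $B^s_{p,q}$, critical case included, without assuming smoothness, orthogonality or vanishing moments of $\psi$. When $\psi\in B^s_{p,q}$ and $s$ is below the critical smoothness, we also find the asymptotics of both ends of the distribution of the norm. For $\zeta<1$, the logarithm of the probability of a small centred ball is asymptotic to a constant times a power of the radius. For $\zeta=1$, the same holds for the probability itself. The constants are given in closed form when $\zeta>0$ and $p=q$.

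*Key words and phrases:* Besov spaces – Overcomplete dictionaries – Poisson processes – Small ball probabilities

## 1. Introduction

### 1.1. Background

Random wavelet expansions serve as priors in nonparametric estimation, and Besov spaces are the usual means of describing the functions they generate. Abramovich, Sapatinas & Silverman (1998) characterized the regularity of sparse normal expansions in an orthonormal basis. More general coefficients were treated by Bochkina (2013) and by Horst, Jahn & Voigtlaender (2024).

Abramovich, Sapatinas & Silverman (2000) replaced the dyadic grid by a Poisson process of scales and positions. Their Theorem 1 gives a criterion for membership of $B^s_{p,q}$. It requires the generator to be the wavelet of an $r$-regular multiresolution analysis, with $s<r$, and it links the regularity of the wavelet to the decay of the variances. Bochkina (2013) extended the criterion, again for regular wavelets, to other coefficient distributions and other functions of scale. Wolpert, Clyde & Tu (2011) allowed general generators and Lévy measures, and gave sufficient conditions through absolute convergence of the series.

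### 1.2. From membership to prior mass

A membership criterion says whether the norm is finite. It does not say how much mass the prior gives to a ball, a quantity that enters the analysis of posterior distributions. We strengthen the theorem of Abramovich, Sapatinas & Silverman (2000) in two ways. Theorem 1 removes its regularity and orthogonality hypotheses. Theorem 2 gives, below the critical smoothness, the asymptotics of the distribution of the norm at zero and at infinity.

For Gaussian processes resembling fractional Brownian motion, Stolz (1996) found the order of logarithmic small ball probabilities in general norms. Li & Linde (1998) and Lifshits & Simon (2005) proved the existence of small ball constants for self-similar Gaussian and stable processes. We borrow level-dependent thresholds from the first of these papers, and the combination of Anderson's inequality with subadditivity from the other two. For weighted sequences of independent variables, see Aurzada (2007). In the present model, the norm can be small because components are absent, because their coefficients are small, or because they cancel. The main task is to account for the last possibility.

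### 1.3. The model

Let $\psi\in L^1(\mathbb R)$ be real, non-zero and compactly supported. Translating $\psi$ will not change the law of the expansion, so we suppose that its support lies in $[0,L]$ and contains $0$. Fix $a_0\ge\max(1,2L)$ and let $\mathbb T=\mathbb R/\mathbb Z$. For $\lambda=(a,b)\in[a_0,\infty)\times\mathbb T$, let $\psi_\lambda$ be the periodization of $a^{1/2}\psi(a(t-b))$.

Let $S$ be a Poisson process with intensity $\mu a^{-\zeta}\,da\,db$, where $\mu>0$ and $0\le\zeta\le1$. Given $S$, let the $z_\lambda$ be independent standard normal variables. For a real $\delta$, set
$$f=\sum_{\lambda\in S}z_\lambda e_\lambda,\qquad e_\lambda=a^{-\delta/2}\psi_\lambda. \tag{1}$$
A constant factor in the variances can be absorbed into $\psi$. We call the terms of (1) *atoms*, and write $f_{S'}$, $f_{<A}$ and $f_{\ge A}$ for the sums over $S'\subset S$, over $a<A$ and over $a\ge A$. The statement $f\in B^s_{p,q}$ means that $f_{<A}$ converges as a distribution, when $A\to\infty$, to a member of that space.

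## 2. The Besov norm of the random function

Fix $s>0$, $1\le p,q\le\infty$ and an integer $m>s$. Let $\Delta_h$ be the $m$th forward difference, and let $|\cdot|_q$ be the norm of $L^q((0,\infty),dh/h)$. On either $\mathbb R$ or $\mathbb T$, we norm $B^s_{p,q}$ by
$$\|F\|=\|F\|_p+[F],\qquad [F]=\big|\,h^{-s}\|\Delta_hF\|_p\,\big|_q .$$
With $1/\infty=0$, define
$$\gamma=\frac\delta2+\frac\zeta p-s-\frac12,\qquad \beta=\gamma+\frac{1-\zeta}p,\qquad g(u)=u^{-s}\|\Delta_u\psi\|_p .$$
For $p<\infty$, let $\Phi(y)=y^2$ if $|y|\le1$, and $\Phi(y)=|y|^p$ otherwise.

**Theorem 1.** *In the model of Section 1.3, $P(f\in B^s_{p,q})$ is $0$ or $1$. It is $1$ if and only if $\psi\in B^s_{p,q}(\mathbb R)$ and one of the following holds:*

1. *$\gamma>0$;*
2. *$\gamma=0$, $p<\infty$, $q=\infty$, $0<\zeta<1$ and $\psi\in B^s_{p,p}(\mathbb R)$;*
3. *$\gamma=0$, $p<\infty$, $q=\infty$, $\zeta=0$ and*
$$\int_0^\infty\!\!\int_{\mathbb R}\Phi\big(u^{-s}\Delta_u\psi(x)\big)\,dx\,\frac{du}u<\infty. \tag{2}$$

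To state the second theorem, let $\nu(du,dz)=\mu u^{-\zeta}du\,N(0,1)(dz)$ on $(0,\infty)\times\mathbb R$. For a measure $\pi$ and a function $w\ge0$ on this set, put
$$\Psi(\pi)=\Big|\,v\mapsto\|z\,u^{-\beta}g(uv)\|_{L^p(\pi)}\Big|_q,\qquad H(w)=\int(w\log w-w+1)\,d\nu .$$

**Theorem 2.** *In the same model, suppose that $\psi\in B^s_{p,q}(\mathbb R)$ and $\gamma>0$.*

*(a) If $0\le\zeta<1$ and $\alpha=(1-\zeta)/\gamma$, there is a constant $\kappa\in(0,\infty)$ such that*
$$\lim_{\varepsilon\to0}\varepsilon^{\alpha}\log P(\|f\|\le\varepsilon)=-\kappa .$$
*If $0<\zeta<1$, then*
$$\kappa=\inf\{H(w):\Psi(w\nu)\le1\}. \tag{3}$$

*(b) If $\zeta=1$, let $\Xi=\Psi(\Pi)$, where $\Pi$ is a Poisson process with intensity $\nu$ on $\{u\ge1\}$. Then*
$$\lim_{\varepsilon\to0}\varepsilon^{-\mu/\gamma}P(\|f\|\le\varepsilon)=\kappa_1,\qquad \kappa_1=a_0^\mu\lim_{x\to0}x^{-\mu/\gamma}P(\Xi\le x)\in(0,\infty).$$

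*(c) For $0\le\zeta\le1$, with $\sigma=\sup_\lambda\|e_\lambda\|$,*
$$\lim_{x\to\infty}\frac{\log P(\|f\|>x)}{x\sqrt{2\log x}}=-\frac1\sigma .$$

Theorem 1 is proved in Sections 2.1–2.3 and Theorem 2 in Sections 2.4–2.8. Section 2.9 evaluates the constants when $p=q$ and $\zeta>0$. The letters $c,C$ denote positive constants that may change between occurrences. For a scale $A$, we always write $n=A^{1-\zeta}$.

### 2.1. Sufficiency: Case $\gamma>0$

We use the standard inequality
$$\sup_{0<h\le t}\|\Delta_hF\|_p\le\frac Ct\int_0^t\|\Delta_hF\|_p\,dh \tag{4}$$
(see DeVore & Lorentz, 1993, Chapter 6, on averaged moduli of smoothness). Put $g_*(u)=u^{-s}\sup_{0<v\le u}\|\Delta_v\psi\|_p$. If $\psi\in B^s_{p,q}$, then (4) and Hardy's inequality give $|g_*|_q<\infty$. Moreover, $g_*(u)\le Cu^{-s}$, and $g_*(u)\asymp g_*(v)$ when $u\asymp v$. The function $g$ is continuous. It is strictly positive because $\psi$ is non-zero and compactly supported.

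A change of variable gives
$$\|e_\lambda\|_p=a^{-\beta-s}\|\psi\|_p,\qquad h^{-s}\|\Delta_he_\lambda\|_p=a^{-\beta}g(ah)\quad(mh\le1/2). \tag{5}$$
For other $h$, the second identity remains an upper bound up to a factor $m+1$.

For $A\ge a_0$, divide $\mathbb T$ into $\lceil A\rceil$ equal arcs. Let $X_k$ be the sum of $|z_\lambda|$ over atoms with $A\le a<2A$ and with $b$ in arc $k$. Set $Y_A=n^{-1/p}\|(X_k)\|_{\ell^p}$.

**Lemma 1.** *Suppose that $\psi\in L^p$. Any sum $F$ of atoms with $A\le a<2A$ satisfies*
$$\|F\|_p\le CA^{-\gamma-s}Y_A,\qquad h^{-s}\|\Delta_hF\|_p\le CA^{-\gamma}Y_A\,g_*(Ah). \tag{6}$$
*If $p<\infty$, then $EY_A^p\le C$. For all $p$ and all $t>0$,*
$$Ee^{tY_A}\le CA\exp(Ce^{2t^2}). \tag{7}$$

*Proof.* Let $F_k$ be the contribution of arc $k$. The supports of the $F_k$ have bounded overlap, and so do those of the $\Delta_hF_k$, uniformly in $h$. Thus (5) gives (6).

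Each $X_k$ is compound Poisson, with at most $CA^{-\zeta}$ terms on average. Hence $EX_k^p\le CA^{-\zeta}$, which proves the moment bound.

Finally, $Y_A\le\max_kX_k+n^{-1}\sum_kX_k$. Apply the Cauchy–Schwarz inequality, and bound $e^{2t\max X_k}$ by $\sum_ke^{2tX_k}$. Campbell's theorem then gives (7), since $n(e^{y/n}-1)\le e^y-1$ and $Ee^{2t|z|}\le2e^{2t^2}$. ∎

In particular, $EY_A\le C\log(2A)$. If $\psi\in B^s_{p,q}$ and $\gamma>0$, the series therefore converges in norm almost surely, and
$$\|f_{\ge A}\|\le CA^{-\gamma}\sum_{j\ge0}2^{-j\gamma}Y_{2^jA}. \tag{8}$$

### 2.2. Necessity

We shall delete atoms in two ways. Suppose that $f\in B^s_{p,q}$ almost surely, and let $S'\subset S$ be finite.

If $S'$ is chosen without looking at the coefficients, the inequality of Anderson (1955), applied conditionally, gives
$$P(\|f\|\le x\mid S,S')\le P(\|f_{S'}\|\le x\mid S,S'). \tag{9}$$
The same inequality holds for other seminorms.

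If $S'$ also depends on the $|z_\lambda|$, reversing the signs outside $S'$ shows that $2f_{S'}-f$ has the law of $f$. Hence, for a measurable seminorm $N$,
$$P(N(f)\ge x)\ge\tfrac12P(N(f_{S'})\ge x). \tag{10}$$

Let $[F]_A$ be the seminorm $[F]$ with $h$ restricted to $[1/A,2/A]$.

**Lemma 2.** *Let $\psi\in B^s_{p,q}$, with $\gamma$ arbitrary. For large $A$ there is a finite set $S_A\subset S$, depending only on $S$, such that*
$$P([f_{S_A}]_A\le cA^{-\gamma})\le e^{-cn}.$$

*Proof.* Take $\lfloor A/(L+2m+2)\rfloor$ equally spaced arcs of length $1/A$. In each, keep one atom with $A\le a<2A$, if there is one. For $h\le2/A$, the differences of the retained atoms have disjoint supports.

The number $N$ of retained atoms with $|z_\lambda|\ge1$ is binomial, with mean at least $cn$, and $P(N\le EN/2)\le e^{-EN/8}$. Outside this event, (5) and the positivity of $g$ on $[1,4]$ give $[f_{S_A}]_A>cA^{-\beta}n^{1/p}=cA^{-\gamma}$. ∎

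If $\psi\notin B^s_{p,q}$, then by (5) no $e_\lambda$ belongs to $B^s_{p,q}$. Given $S$ and all coefficients but one, at most one value of that coefficient puts $f$ in the space. The probability of membership is therefore zero.

If $\psi\in B^s_{p,q}$, membership is a tail event for the independent octaves of scale, so its probability is $0$ or $1$. Suppose it is $1$. By Lemma 2 and (10), $P([f]_A\ge cA^{-\gamma})$ is bounded away from zero. This excludes $\gamma<0$. It also excludes $\gamma=0$ with $q<\infty$, since then $[f]_A\to0$ almost surely.

If $\gamma=0$ and either $p=\infty$ or $\zeta=1$, then $\beta=0$, and (5) gives $\inf_\lambda\|e_\lambda\|>0$. The $|z_\lambda|$ are almost surely unbounded. Applying (10) to a single atom with a sufficiently large coefficient gives $P(\|f\|\ge x)\ge1/2$ for every $x$, a contradiction.

### 2.3. The critical case

It remains to consider $\gamma=0$, $p<\infty$, $q=\infty$ and $\zeta<1$, with $\psi\in B^s_{p,\infty}$. By Lemma 1, the series converges in $L^p(\mathbb T)$, almost surely and in $p$th mean.

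For $j$ with $m2^{1-j}\le1/2$, regard $D_jF(h,t)=h^{-s}\Delta_hF(t)$ as an element of $L^p([2^{-j},2^{1-j}]\times\mathbb T,\,dh\,dt/h)$. Let $M_j$ be the norm of $D_jf$. By (4), $f\in B^s_{p,\infty}$ if and only if $\sup_jM_j<\infty$.

*Fluctuations.* Fix $r>\max(p,2)$. Let $\tau_j$ and $m_{r,j}$ be the quantities of Lemma A1 in the Appendix for the Poisson sum $D_jf$. We claim that, for some $c>0$,
$$\tau_j^r+m_{r,j}\le C\int_{a_0}^\infty a^{-c}g_*(2^{-j}a)^r\,\frac{da}a=:d_j. \tag{11}$$
We have $\|D_je_\lambda\|_p\le Ca^{-\beta}g_*(2^{-j}a)$, with $\beta=(1-\zeta)/p$. Since $r\beta>1-\zeta$, this bounds $m_{r,j}$. If $p<2$, then $2\beta>1-\zeta$, and it also gives
$$\tau_j^2\le C\int_{a_0}^\infty a^{-c}g_*(2^{-j}a)^2\,\frac{da}a .$$
If $p\ge2$, let $\ell$ lie in the unit ball of $L^{p'}$. Since $p'\le2$,
$$\ell(D_je_\lambda)^2\le\|D_je_\lambda\|_p^2\int_{\operatorname{supp}D_je_\lambda}|\ell|^{p'} .$$
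A given $(h,t)$ lies in this support only for a set of $b$ of measure at most $C/a$. Integration over $\lambda$ gives the same bound on $\tau_j^2$, with $c=2\beta+\zeta>0$. Jensen's inequality now proves (11).

The $d_j$ are bounded, and they are summable if $\psi\in B^s_{p,r}$. Lemma A1 and the Borel–Cantelli lemma therefore give two implications:

* If $f\in B^s_{p,\infty}$ almost surely, then $\sup_jEM_j^p<\infty$.
* If $\sup_jEM_j^p<\infty$ and $\psi\in B^s_{p,r}$, then $f\in B^s_{p,\infty}$ almost surely.

*Moments.* Put $k(u,x)=u^{-s}\Delta_u\psi(x)$. For $mh\le1/2$, the variable $h^{-s}\Delta_hf(t)$ is a symmetric Poisson sum. Its jumps are $za^{\zeta/p}k(u,x)$, where $a=u/h\ge a_0$ and $(u,x)$ has intensity $\mu a^{-\zeta}dx\,du/u$. Since $E\Phi(zy)\asymp\Phi(y)$, Lemma A2 shows that its $p$th absolute moment is bounded over a set of $h$ exactly when
$$J(h)=\int_{a_0h}^\infty\!\int_{\mathbb R}(u/h)^{-\zeta}\,\Phi\big((u/h)^{\zeta/p}k(u,x)\big)\,dx\,\frac{du}u$$
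is bounded over that set.

If $\sup_jEM_j^p<\infty$, then $J$ is bounded along some sequence $h\to0$. The integrand tends to $\Phi(k)$ when $\zeta=0$, and to $|k|^p$ when $\zeta>0$. Fatou's lemma gives (2) or $\psi\in B^s_{p,p}$, respectively.

Conversely, suppose that $\zeta>0$ and $\psi\in B^s_{p,p}\subset B^s_{p,r}$. If $p\le2$, then $\Phi(y)\le|y|^p$, so $J$ is bounded. If $p>2$, use $\Phi(y)\le|y|^p+y^2$. The support of $k(u,\cdot)$ has measure at most $(m+1)L$, so $\|k(u,\cdot)\|_2\le Cg(u)\le C$. The additional term is thus at most $C\int_{a_0}^\infty a^{-\zeta(1-2/p)}da/a<\infty$.

Finally, suppose that $\zeta=0$ and (2) holds. Then $J$ is bounded. With $I(u)=\int\Phi(k(u,x))\,dx$, splitting at $|k|=1$ gives $g\le C(I^{1/p}+I^{1/2})$. Since $g$ is bounded, $g^r\le CI$, and so $\psi\in B^s_{p,r}$. This proves Theorem 1. ∎

### 2.4. Small balls: Reduction to a band of scales

From now on, $\psi\in B^s_{p,q}$ and $\gamma>0$.

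**Lemma 3.** *Given $\eta>0$, for all sufficiently large $K$ and all $A\ge a_0$,*
$$P(\|f_{\ge KA}\|\le\eta A^{-\gamma})\ge e^{-\eta n}.$$

*Proof.* For $p<\infty$, (8) and Markov's inequality give the lower bound $1-CK^{-\gamma}/\eta$. This suffices because $n\ge1$.

For $p=\infty$, it is enough by (8) that every $X_k$ at scale $2^jKA$ be at most $t_j=c\eta K^\gamma2^{j\gamma/2}$, for each $j\ge0$. These events are independent. Markov's inequality for $e^{X_k}-1$ bounds each failure probability by $C(2^jKA)^{-\zeta}e^{-t_j}$. For large $K$, their intersection has probability at least
$$\exp\Big\{-Cn\sum_{j\ge0}(2^jK)^{1-\zeta}e^{-t_j}\Big\},$$
and the sum tends to zero as $K\to\infty$. ∎

Let $f^\circ$ be the sum over $A/K\le a<KA$. If $\zeta<1$, the probability of no atoms with $a<A/K$ is at least $\exp\{-\mu nK^{\zeta-1}/(1-\zeta)\}$. Independence, Lemma 3 and (9) therefore give, for $K$ large in terms of $\eta$ and $A\ge Ka_0$,
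$$e^{-2\eta n}P(\|f^\circ\|\le(x-\eta)A^{-\gamma})\le P(\|f\|\le xA^{-\gamma})\le P(\|f^\circ\|\le xA^{-\gamma}). \tag{12}$$
Since $P(f^\circ=0)\ge e^{-C_Kn}$, the lower limit in Theorem 2(a) is finite. Lemma 2 and (9) show that the upper limit is negative. It remains to prove that they agree, and to establish (3).

The next lemma deals with configurations in which there is no cancellation at the relevant scales.

**Lemma 4.** *Fix $K$, let $0<\zeta\le1$, and put $R=A^{\zeta/2}$. Consider a finite family of atoms with $a/A\in[1/K,K]$ whose positions are more than $R/A$ apart. Let $F$ be their sum, and let $\pi$ put mass $1/n$ at each pair $(a/A,z_\lambda)$. Then, uniformly over such families,*
$$A^\gamma\|F\|=(1+o(1))\Psi(\pi)\qquad(A\to\infty).$$

*Proof.* Write $h=v/A$. For large $A$ and $v\le V=R/(2m)$, the $\Delta_he_\lambda$ have disjoint supports. Hence (5) gives
$$A^\gamma h^{-s}\|\Delta_hF\|_p=\|zu^{-\beta}g(uv)\|_{L^p(\pi)} .$$
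The $e_\lambda$ also have disjoint supports, so $A^\gamma\|F\|_p\le C_KA^{-s}\|z\|_{L^p(\pi)}$. For $v>V$, both sides of the display are therefore at most $C_Kv^{-s}\|z\|_{L^p(\pi)}$. Finally, restricting to $1\le v\le2$ shows that $\|z\|_{L^p(\pi)}\le C_K\Psi(\pi)$. The relative error is thus $O(V^{-s}+A^{-s})$. ∎

### 2.5. Small balls: Case $0<\zeta<1$

Let $E_K=[1/K,K]\times\mathbb R$. The functional $\Psi$ is increasing and subadditive. On the finite measures on $E_K$ it is weakly lower semicontinuous, by the portmanteau theorem and Fatou's lemma.

**Lemma 5.** *Let $0\le w\le1$ vanish outside $E_K$, and let $\Pi$ be Poisson with intensity $nw\nu$. For every $\eta>0$,*
$$P\{\Psi(\Pi/n)\le\Psi(w\nu)+\eta\}\to1\qquad(n\to\infty).$$

*Proof.* For $p=\infty$, the points of $\Pi$ lie in the support of $w\nu$ almost surely, so the result follows from the continuity of $g$.

Let $p<\infty$. Partition $[1/K,K]$ into intervals $U_i$, and let $\bar u$ be the left endpoint of the interval containing $u$. As the mesh tends to zero,
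$$\Big|\,v\mapsto\sup_u|u^{-\beta}g(uv)-\bar u^{-\beta}g(\bar uv)|\,\Big|_q\to0. \tag{13}$$
For $q<\infty$ this is dominated convergence, with majorant $C_Kg_*$. For $q=\infty$, take a Littlewood–Paley decomposition $\psi=\sum_{i\ge0}\varphi_i$, with $\|\varphi_i^{(l)}\|_p\le C2^{i(l-s)}$ for $l\le m$. If $|\rho-1|\le\epsilon\le1/2$, then
$$v^{-s}\|(\Delta_{\rho v}-\Delta_v)\psi\|_p\le C\sum_i(2^iv)^{-s}\min\{1,\epsilon2^iv,(2^iv)^m\}\le C\int_0^\infty t^{-s}\min\{1,\epsilon t,t^m\}\frac{dt}t .$$
The last integral tends to zero with $\epsilon$, which proves (13).

By (13), replacing $u$ by $\bar u$ changes $\Psi(\pi)$ by at most an arbitrarily small multiple of $\|z\|_{L^p(\pi)}$. The modified functional is a continuous function of the finitely many integrals $\int_{U_i\times\mathbb R}|z|^pd\pi$. The law of large numbers for these integrals completes the proof. ∎

In this section, let $\kappa$ denote the infimum in (3). Replacing $w(u,z)$ by $w(u/t,z)$ multiplies $H$ by $t^{1-\zeta}$ and $\Psi$ by $t^{-\gamma}$. Hence
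$$\inf\{H(w):\Psi(w\nu)\le x\}=\kappa x^{-\alpha}. \tag{14}$$
The pairs $(a/A,z_\lambda)$ belonging to $f^\circ$ form a Poisson process $\Pi$ with intensity $n\nu$ on $E_K$. Their number $N$ has mean $\Lambda=n\nu(E_K)$. Given $N$, we may generate the pairs independently and attach independent uniform positions to them.

*Upper bound.* Inspect the atoms in the order generated. Accept an atom if its position is more than $R/A$ from those already accepted. Let $N'$ be the number accepted. Summing over the patterns of $k$ acceptances and $l$ rejections gives
$$P(N'=k)\le\sum_{l\ge0}\frac{e^{-\Lambda}\Lambda^{k+l}}{(k+l)!}\binom{k+l}l\Big(\frac{2kR}A\Big)^l=P(N=k)\,e^{2k\Lambda R/A}.$$
Here $\Lambda R/A=O(A^{-\zeta/2})$. Acceptance depends only on positions, so given $N'=k$ the accepted pairs have the law of $\Pi$ given $N=k$. Also $P(N>Mn)\le e^{-Mn}$ for all large $M$. By (9) and Lemma 4,
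$$P(\|f\|\le A^{-\gamma})\le e^{o(n)}P\{\Psi(\Pi/n)\le1+\eta\}+e^{-Mn}. \tag{15}$$

We use the Poisson form of Sanov's theorem, obtained from Dembo & Zeitouni (1998, Theorem 6.2.10) by conditioning on $N$. It states that, for a weakly closed set $\mathcal C$ of finite measures on $E_K$,
$$\limsup n^{-1}\log P(\Pi/n\in\mathcal C)\le-\inf\Big\{\int_{E_K}(w\log w-w+1)\,d\nu:\ w\nu\in\mathcal C\Big\}.$$
Take $\mathcal C=\{\Psi\le1+\eta\}$. Extend any admissible $w$ by $0$ for $u<1/K$, and by $1\{|z|\le u^{\gamma/2}\}$ for $u>K$. The entropy increases by
$$\nu\{u<1/K\}+\nu\{u>K,\ |z|>u^{\gamma/2}\}.$$
An octave $[U,2U]$ above $K$ adds at most $CU^{\gamma/2-\beta+(1-\zeta)/p}=CU^{-\gamma/2}$ to $\Psi$. For large $K$, the total increases in entropy and in $\Psi$ are therefore each at most $\eta$. By (14), the infimum above is at least $\kappa(1+2\eta)^{-\alpha}-\eta$. Letting $A\to\infty$, $M\to\infty$ and then $\eta\to0$ in (15) proves the upper bound.

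*Lower bound.* Take $w$ with $H(w)<\infty$ and $\Psi(w\nu)\le1$. We may assume $w\le1$, since replacing $w$ by $\min(w,1)$ increases neither functional. Let $Q$ be the law of a Poisson process with intensity $nw\nu$ on $E_K$. Its entropy relative to the law of $\Pi$ is at most $nH(w)$.

By Lemma 5, the event $\mathcal E=\{\Psi(\Pi/n)\le1+\eta,\ N\le2\Lambda\}$ has $Q$-probability tending to one. The entropy inequality gives
$$\log P(\mathcal E)\ge-\frac{nH(w)+\log2}{Q(\mathcal E)}=-nH(w)-o(n).$$
Given $\Pi$ with $N\le2\Lambda$, all positions are more than $R/A$ apart with probability at least $(1-4\Lambda R/A)^{2\Lambda}=e^{-o(n)}$. Lemma 4 and (12) now yield
$$\log P(\|f\|\le(1+3\eta)A^{-\gamma})\ge-n\{H(w)+2\eta+o(1)\}.$$
Let $A\to\infty$ and $\eta\to0$, and minimize over $w$. This proves (a) for $\zeta>0$.

### 2.6. Small balls: Case $\zeta=0$

Overlaps are no longer negligible, and we use a block argument. When $q<p$, joining blocks of norm at most one need not preserve that bound after normalization. We therefore require all blocks to lie under a common envelope, selected by a pigeonhole argument in the manner of Lanford (1973).

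Fix $\eta$, and take $K$ as in (12). In the variables $u=a/A$ and $y=Ab$, the atoms of $f^\circ$ have intensity $\mu\,du\,dy$, with $u\in[1/K,K]$ and $y$ on a circle of length $A$. For a configuration with positions in an interval or circle of length $T\ge1$, define
$$F(x)=\sum z\,u^{(1-\delta)/2}\psi(u(x-y)),\qquad W_F(v)=v^{-s}T^{-1/p}\|\Delta_vF\|_p .$$
The norm is taken over $\mathbb R$ or the circle, respectively. On the circle of length $A$, we have $A^\gamma[f^\circ]=|W_F|_q$ and $A^\gamma\|f^\circ\|_p=A^{-s-1/p}\|F\|_p$.

Call a configuration *good* if each interval $[k,k+1)$, $k$ an integer, contains at most $M$ atoms, all with $|z|\le M$. Choose $M$ so that a single interval meets this requirement with probability at least $e^{-\eta}$. For good configurations, bounded overlap gives
$$T^{-1/p}\|F\|_p\le C_0,\qquad W_F\le C_0g_*,\qquad T^{-1/p}\|F(\cdot+t)-F\|_p\le C_0\sup_{|x|\le K|t|}\|\psi(\cdot+x)-\psi\|_p, \tag{16}$$
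where $C_0$ does not depend on $T$. Choose $V$ with $|C_0g_*1_{(V,\infty)}|_q\le\eta$.

There is a finite family $\mathcal W$ of functions on $(0,V]$, independent of $T$ and each of $|\cdot|_q$-norm at most $1+\eta$, with the following property. Every good $F$ with $|W_F1_{(0,V]}|_q\le1$ satisfies $W_F\le W$ on $(0,V]$ for some $W\in\mathcal W$.

Indeed, for $q=\infty$ take $\mathcal W=\{1\}$. For $q<\infty$, use $C_0g_*$ on an interval $(0,v_0)$ where its norm is at most $\eta/2$. On $[v_0,V]$, the functions $W_F$ in question are uniformly bounded and equicontinuous by (16). There, take a finite uniform net among them and add a small constant.

Fix an integer $R>mV+LK$. For a large integer $T$, let $F_T$ be the sum on the line over positions in $[0,T-R)$, and let $\mathcal E=\{|W_{F_T}1_{(0,V]}|_q\le1\}$. For $v\le V$, the support of $\Delta_vF_T$ lies in an interval shorter than $T$. Thus (9), with $A=T$, gives $P(\mathcal E)\ge P(\|f\|\le T^{-\gamma})$.

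Let $\mathcal G$ be the event that this configuration is good. Under a centred Gaussian law, a symmetric convex set and a symmetric slab are positively correlated (Khatri, 1967; Šidák, 1967). Repeated application gives $P(\mathcal E\cap\mathcal G\mid S)\ge P(\mathcal E\mid S)P(\mathcal G\mid S)$. Both factors decrease when points are added to $S$, the first by Anderson's inequality. Bounded decreasing functions of a Poisson process are positively correlated (Last & Penrose, 2018, Theorem 20.4). Hence $P(\mathcal E\cap\mathcal G)\ge e^{-\eta T}P(\mathcal E)$, and for some $W\in\mathcal W$,
$$P(\mathcal G,\ W_{F_T}\le W\text{ on }(0,V])\ge\frac{e^{-\eta T}}{\#\mathcal W}\,P(\|f\|\le T^{-\gamma}). \tag{17}$$

On a circle of length $A>T$, require the event in (17) in each of the $l=\lfloor A/T\rfloor$ blocks $[iT,(i+1)T-R)$. Require also that $f^\circ$ have no other atoms, an independent event of probability at least $e^{-\mu K(lR+T)}$.

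For $v\le V$, the differences of distinct blocks have disjoint supports, so the whole configuration satisfies $W_F\le W$ on $(0,V]$. It is good, so (16) gives $A^\gamma\|f^\circ\|\le1+2\eta+C_0A^{-s}$. From (12),
$$\liminf_{A\to\infty}\frac{\log P(\|f\|\le(1+4\eta)A^{-\gamma})}A\ge\frac{\log P(\|f\|\le T^{-\gamma})}T-3\eta-\frac{\mu KR+\log\#\mathcal W}T .$$
By monotonicity, the upper limit of the first term on the right is the same over integers as over reals. Take this upper limit as $T\to\infty$, and then let $\eta\to0$. The lower and upper limits agree, which completes (a).

### 2.7. Small balls: Case $\zeta=1$

The main step is to show that, uniformly in $K\ge1$ and $A\ge Ka_0$,
$$P(\|f\|\le A^{-\gamma}\text{ and some atom has }a<A/K)\le CA^{-\mu}K^{-\gamma/2}. \tag{18}$$

Fix $0<\eta<1/(4m)$ with $(2m+1)\eta\mu\le\gamma/2$. Let $N_\lambda(F)$ be the seminorm obtained from $[F]$ by restricting $h$ to $[\eta/a,2\eta/a]$, and $t$ to $b-mh+[0,\eta/a]$. It depends only on the values of $F$ in the window $J_\lambda=b+[-2m\eta/a,\eta/a]$. For these $h$ and almost every such $t$, we have $\Delta_he_\lambda(t)=e_\lambda(t+mh)$. Since $0$ belongs to the support of $\psi$ and $\beta=\gamma$, it follows that $N_\lambda(e_\lambda)=ca^{-\gamma}$ with $c>0$.

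Inspect the atoms with $a<A$ in increasing order of $a$. Accept an atom if $[b,b+L/a]$ misses the windows of those already accepted. Call the accepted set $S'=\{\lambda_1,\dots,\lambda_k\}$. If $S'$ is non-empty, it contains the coarsest atom.

The quantity $N_{\lambda_i}(f_{S'})$ depends only on the first $i$ accepted coefficients. Given the first $i-1$, the condition $N_{\lambda_i}(f_{S'})\le A^{-\gamma}$ confines $z_{\lambda_i}$ to an interval of length at most $C(a_i/A)^\gamma$. By (9),
$$P(\|f\|\le A^{-\gamma}\mid S)\le\prod_{i=1}^kC(a_i/A)^\gamma .$$

The finer indices blocked by $\lambda$ have total intensity at most
$$\mu\int_a^A\Big(\frac{(2m+1)\eta}a+\frac L{a'}\Big)\frac{da'}{a'}\le\frac\gamma2\log\frac Aa+\mu L .$$
A given finite set can be the accepted set only if every other atom with $a<A$ is blocked by one of its members. The total intensity below $A$ is $\mu\log(A/a_0)$. The multivariate Mecke formula (Last & Penrose, 2018, Theorem 4.4) thus bounds the left side of (18) by
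$$\Big(\frac{a_0}A\Big)^\mu\sum_{k\ge1}\frac1{k!}\int_{[a_0,A]^k}1\{\min_ia_i<A/K\}\prod_{i=1}^kC\Big(\frac{a_i}A\Big)^{\gamma/2}\frac{da_i}{a_i}\le CA^{-\mu}K^{-\gamma/2}.$$
This proves (18).

Next, $A^\gamma\|f_{\ge A}\|$ converges in law to $\Xi$. To see this, fix $K'$. The pairs $(a/A,z_\lambda)$ with $A\le a<K'A$ have the law of $\Pi$ restricted to $u<K'$. Their positions are more than $A^{-1/2}$ apart with probability tending to one, so Lemma 4 applies. As $K'\to\infty$, the remaining atoms are negligible in probability, uniformly in $A$, by Lemma 3. Their counterpart in $\Xi$ is at most $[\psi]\sum_{u\ge K'}|z|u^{-\gamma}$, whose mean tends to zero.

There are no atoms below $A/K$ with probability $(a_0K/A)^\mu$. Put $c_K=(a_0K)^\mu P(\Xi\le K^{-\gamma})$. For all but countably many $K$, (18) places both the lower and the upper limit of $A^\mu P(\|f\|\le A^{-\gamma})$ in
$$[c_K,\ c_K+CK^{-\gamma/2}].$$
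The limit therefore exists, is finite, and equals $\lim_Kc_K$. Monotonicity of the distribution function removes the exceptional $K$.

Finally, Lemma 3 with $\eta=1$ gives $P(\|f\|\le A^{-\gamma})\ge e^{-1}\{a_0/(KA)\}^\mu$ for a fixed large $K$. The limit is thus positive, and (b) follows.

### 2.8. The upper tail

By (5) and the remark following it, $0<\sigma<\infty$. Since $\|f_{<A}\|\le\sigma\sum_{a<A}|z_\lambda|$, Campbell's theorem gives $\log Ee^{t\|f_{<A}\|}\le C_Ae^{\sigma^2t^2/2}$.

Apply Hölder's inequality to (8), with weights $(1-2^{-\gamma})2^{-j\gamma}$. By (7),
$$\log Ee^{t\|f_{\ge A}\|}\le C_A+C\exp(CA^{-2\gamma}t^2).$$
Fix $A$ with $CA^{-2\gamma}\le\sigma^2/2$. Independence gives $\log Ee^{t\|f\|}\le Ce^{\sigma^2t^2/2}$. Markov's inequality with $\sigma t=\sqrt{2\log x}$ then yields
$$\log P(\|f\|>x)\le Cx-x\sqrt{2\log x}/\sigma .$$

For the reverse bound, let $0<\sigma'<\sigma$. Choose $\lambda_0$ and $h_0>0$ so that the norm of $e_{\lambda_0}$ still exceeds $\sigma'$ when $h$ is restricted to $h\ge h_0$. This restricted norm is continuous on $L^p$. The Hahn–Banach theorem therefore gives an $L^p$-continuous functional $\ell$, with $|\ell|\le\|\cdot\|$ and $\ell(e_{\lambda_0})>\sigma'$.

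Since $\lambda\mapsto e_\lambda$ is continuous in $L^p$, we have $\ell(e_\lambda)>\sigma'$ on a set $U$ of positive finite intensity. By (9), as $k\to\infty$,
$$P(\|f\|>x)\ge P\{\#(S\cap U)=k\}\,P(\sigma'\sqrt k\,|z|>x)=e^{-(1+o(1))k\log k}\,P(\sigma'\sqrt k\,|z|>x).$$
For $k=\lceil x/(\sigma'\sqrt{2\log x})\rceil$, the logarithm of the right side is $-(1+o(1))x\sqrt{2\log x}/\sigma'$. Letting $\sigma'\uparrow\sigma$ completes the proof of Theorem 2. ∎

### 2.9. The constants when $p=q$

**Corollary 1.** *Assume the hypotheses of Theorem 2, with $p=q$, and let $z$ be standard normal.*

*If $0<\zeta<1$, put $\varrho=(1-\zeta)/\beta$, $\theta=\varrho/p\in[0,1)$ and $D=\mu[\psi]^\varrho E|z|^\varrho/(1-\zeta)$. Then, with $0^0=1$,*
$$\kappa=(1-\theta)\,\theta^{\theta/(1-\theta)}\{D\,\Gamma(1-\theta)\}^{1/(1-\theta)}.$$

*If $\zeta=1$, put $\vartheta=\mu/(\gamma p)$ and let $c_E$ be Euler's constant. Then*
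$$\kappa_1=\frac{a_0^\mu}{\Gamma(1+\vartheta)}\exp\Big\{-\frac\mu\gamma E\log([\psi]|z|)-c_E\vartheta\Big\}.$$

*Proof.* Let $0<\zeta<1$ and $p<\infty$, and put $y=([\psi]|z|u^{-\beta})^p$. By Fubini's theorem, $\Psi(w\nu)^p=\int yw\,d\nu$. Also $\nu\{y>x\}=Dx^{-\theta}$. For $t>0$,
$$w\log w-w+1+tyw\ge1-e^{-ty},$$
with equality at $w=e^{-ty}$. Thus $\kappa\ge D\Gamma(1-\theta)t^\theta-t$. Equality holds when $\int ye^{-ty}d\nu=\theta D\Gamma(1-\theta)t^{\theta-1}=1$, which gives the formula. For $p=\infty$, the constraint says that $w=0$ where $[\psi]|z|u^{-\gamma}>1$, and this set has $\nu$-measure $D$.

Let $\zeta=1$ and $p<\infty$, and put $Y=([\psi]|z|)^p$. As $t\to\infty$,
$$-\log Ee^{-t\Xi^p}=\vartheta E\int_0^{tY}\frac{1-e^{-y}}y\,dy=\vartheta(\log t+E\log Y+c_E)+o(1).$$
Karamata's Tauberian theorem gives the formula. For $p=\infty$, use $P(\Xi\le x)=\exp\{-(\mu/\gamma)E\log^+([\psi]|z|/x)\}$. ∎

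## 3. Concluding remarks

If $\psi\in C^r$ and $s<r$, all the conditions on $\psi$ in Theorem 1 hold. We then recover the criterion of Abramovich, Sapatinas & Silverman (2000), without their restriction linking $\delta$ to the regularity of the wavelet. One amendment is needed: equality $\gamma=0$ is allowed when $p<\infty$, $q=\infty$ and $\zeta<1$. This endpoint is familiar for regular wavelets (see Abramovich, Sapatinas & Silverman, 1998; Bochkina, 2013).

For rough generators the endpoint can disappear. The Haar wavelet lies in $B^{1/p}_{p,\infty}$ for $p<\infty$, but at $s=1/p$ it neither lies in $B^s_{p,p}$ nor satisfies (2). Its expansion therefore belongs to $B^{1/p}_{p,\infty}$ exactly when $\gamma>0$.

Theorem 2 separates parameters that the condition $\gamma>0$ cannot distinguish. For a fixed norm, two models with the same $\gamma>0$ and different $\zeta$ have different small ball behaviour. At $\zeta=1$, even the multiplicative constant $\mu$ enters the exponent. These exponents are unchanged by passing to an equivalent norm, although the constants depend on the norm.

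Part (c) shows that $E\exp(t\|f\|)$ is finite for every $t>0$, whereas $E\exp(t\|f\|^{1+\eta})$ is infinite for all $t,\eta>0$. This is in keeping with the relation between the tails of an infinitely divisible law and its Lévy measure, studied in separable Banach spaces by Kruglov & Antonov (1983).

For $\zeta=0$, we have proved that $\kappa$ exists but have not evaluated it. We have not determined the small ball behaviour at $\gamma=0$.

## Appendix: Moments of symmetric Poisson sums

We record two consequences of known inequalities, in the forms used in Section 2.3. In both, $\xi$ is the sum of the points of a Poisson process with symmetric intensity $\Lambda$, and $1\le p<\infty$.

**Lemma A1.** *Suppose that $\xi$ takes values in a separable Banach space, and is the limit in $p$th mean of its sums over increasing symmetric sets of finite intensity. For $r>\max(p,2)$, put*
$$m_r=\int\|y\|^r\Lambda(dy),\qquad\tau^2=\sup_{\|\ell\|\le1}\int\ell(y)^2\Lambda(dy).$$
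*There are $c,C>0$, depending only on $p$ and $r$, such that*
$$P(\|\xi\|>2E\|\xi\|+1)\le C(\tau^r+m_r),$$
*and such that $E\|\xi\|^p\le C(m_r^{p/r}+t^p)$ whenever $P(\|\xi\|\ge t)\le c$.*

*Proof.* We may assume $m_r<\infty$. First let $\xi$ be a finite sum of independent symmetric vectors $\xi_i$, with $\Lambda$ the sum of their laws. The Fuk–Nagaev inequality of Einmahl & Li (2008; Theorem 4 in the arXiv version) gives
$$P(\|\xi\|\ge2E\|\xi\|+1)\le e^{-1/(3\tau^2)}+Cm_r .$$
The Hoffmann-Jørgensen inequality (Ledoux & Talagrand, 1991, Proposition 6.8) gives $E\|\xi\|^p\le C(E\max_i\|\xi_i\|^p+t^p)$ whenever $P(\|\xi\|>t)\le(8\cdot3^p)^{-1}$. Both assertions follow in this case.

A Poisson sum of finite intensity $\Lambda$ is the limit in law of sums of $k$ independent vectors, each having law $\Lambda/k$ off the origin. Their norms have bounded $r$th moments, so their first and $p$th moments converge. Pass to this limit, and then to the limit in the hypothesis, decreasing $c$ if necessary. ∎

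**Lemma A2.** *Over a family of real sums $\xi$, the moments $E|\xi|^p$ are bounded if and only if the integrals $\int\Phi\,d\Lambda$ are bounded.*

*Proof.* Suppose that the integrals are bounded. For $p\ge2$, Rosenthal's inequality gives
$$E|\xi|^p\le C\Big(\int y^2d\Lambda\Big)^{p/2}+C\int|y|^pd\Lambda .$$
For $p<2$, use the variance for the jumps with $|y|\le1$. By symmetry, the sum of the other jumps has $p$th absolute moment at most $\int_{|y|>1}|y|^pd\Lambda$.

Conversely, suppose that the moments are bounded. Khintchine's inequality bounds $E(\sum y^2)^{p/2}$. Hence
$$E\exp\Big(-\sum y^2\Big)=\exp\Big\{-\int(1-e^{-y^2})\,d\Lambda\Big\}$$
is bounded away from zero, and $\int\min(1,y^2)\,d\Lambda$ is bounded. Restricting to the event of exactly one jump with $|y|>1$ gives
$$e^{-\Lambda\{|y|>1\}}\int_{|y|>1}|y|^pd\Lambda\le E\Big(\sum y^2\Big)^{p/2},$$
which bounds the rest of the integral. ∎
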